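\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Polynomial-Time Decoding Near the Fundamental Limit\\ of Distributed Linear Encoding over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed encoding, each of $N$ nodes stores a linear combination of the symbols it receives from $K$ sources. Up to $\beta$ sources are adversarial, and each of them spreads up to $v$ different symbols among the nodes. Put $w=\beta(v-1)$. Abadi Khooshemehr and Maddah-Ali showed that, for $N\ge K+2w$, the best linear MDS codes recover the honest messages from any $K+2w$ nodes. Their decoder takes exponential time, and they asked for an efficient one. For every fixed $\eps>0$, we give a randomized construction of a linear MDS code, over a field whose symbols have $\mathrm{poly}(N)$ bits, with a deterministic polynomial-time decoder that recovers the honest messages from any $K+(2+\eps)w$ nodes against every attack. The degree of the polynomial is large, but it depends only on $\eps$. More generally, for every fixed $\ell$, any $K+(1+1/\ell+\eps)w$ nodes suffice to confine each honest message to a list of size $\ell$ in polynomial time. Conversely, if $N\ge K^2+2w$ and the field has more than $\ell$ elements, every linear MDS code needs $K+w+\lfloor w/\ell\rfloor$ nodes for this task. The decoder does not search over attacks. It computes derivatives of the received word with respect to the coefficients of the code, and finds the honest messages as eigenvalues.
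\end{abstract}

\section{Introduction}
A limit in coding theory is usually established first with a decoder that searches exhaustively, and reaching it in polynomial time is a separate problem. For errors in the Hamming metric, Reed--Solomon codes solve this problem for unique decoding. Folded Reed--Solomon codes solve it for list decoding, up to an arbitrarily small gap to capacity \cite{GR}. These decoders use the fact that the received word agrees with a codeword in many positions.

This agreement can disappear when the encoding is distributed. In the model of Abadi Khooshemehr and Maddah-Ali \cite{AM}, $K$ sources send one symbol each to $N$ encoding nodes, and every node stores a function of its own $K$ inputs. Up to $\beta$ sources are adversarial, and each may send up to $v$ different symbols to different nodes. A decoder reads an arbitrary set of $t$ nodes and must recover the symbols of the honest sources. The motivating application is coded sharding in blockchains \cite{poly,disc}, where a corrupted shard can circulate several versions of its block. Nodes in that application also compute on their coded blocks, which is why linearity over the symbol field matters.

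For linear MDS codes, the smallest possible $t$ is $K+2\beta(v-1)$, provided $N$ is at least this large \cite{AM}. The decoder that attains it guesses the adversarial sources and the version that each of them sent to each node. Finding a linear code with an efficient decoder is posed as an open problem in \cite[Section VI-B]{AM}.

In this work, we solve that problem up to an arbitrarily small fraction of the overhead, over a field with $\mathrm{poly}(N)$ bits per symbol. For fixed $\eps>0$, our randomly constructed code is decoded in polynomial time from any $K+(2+\eps)\beta(v-1)$ nodes. If a list of constant size is allowed for each message, $K+(1+\eps)\beta(v-1)$ nodes suffice.

\textbf{Example 1}. Suppose a quarter of the sources are adversarial and $v=2$. The fundamental limit is $1.5K$ nodes, and the decoder of \cite{AM} examines $2^{\Theta(K^2)}$ cases. For large $K$, the adversaries can arrange that no two of these nodes receive the same inputs. To be sure of finding $K$ nodes with identical inputs, one would have to read $2^{K/4}(K-1)+1$ nodes. Our codes are decoded in polynomial time from $1.51K$ nodes, or from $1.26K$ nodes with lists of constant size.

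The idea of the decoder is as follows. Once we fix which nodes receive which versions, the possible received words form a linear space $U$. Suppose we could change the coefficient that node $n$ applies to source $k$, and observe how the received word moves. If source $k$ is honest with message $x_k$, the derivative is $x_k$ times the $n$th unit vector, plus a vector of $U$. So the matrix of all these derivatives acts as the scalar $x_k$ modulo $U$. This makes $x_k$ an eigenvalue of large multiplicity, which can be found without knowing $U$.

The decoder has only one received word, so it must produce the derivatives itself. We show that it can do so if it knows a space of small dimension over $\F_2$ that contains the transmitted symbols. Such a space can be computed when the rows of the generator matrix lie in suitably arranged subfields. The right arrangement depends on the attack and on the nodes that are read, so we interpolate polynomially many random arrangements into a single code.

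\subsection{Related work}
The closest work is \cite{AM}, whose decoder solves up to $\binom{K}{\beta}v^{\beta t}$ linear systems. In \cite{vers}, nodes attach tags that reveal which of them received identical inputs, and a Lagrange-coded computation of degree $d$ is decoded from $v^\beta d(K-1)+1$ nodes. We know of no earlier published linear code with a polynomial-time decoder that withstands every attack using $K+O(\beta(v-1))$ nodes. Homomorphic sensing \cite{TP} also studies linear measurements distorted by an unknown map from a finite family. Its uniqueness conditions involve eigenspaces of those maps, whereas our eigenvalues are the messages themselves.

Several of our tools have precedents. Decoders for low-rank parity-check codes first find the space spanned by the error symbols, by intersecting subspaces \cite{LRPC}. Subfield structure is used in \cite{GX} to confine candidate messages to a subspace. Multiple field extensions are used for multi-source network error correction in \cite{maniac}, at a cost exponential in the number of sources. For Hamming errors, the factor $1+1/\ell$ is that of the generalized Singleton bound of Shangguan and Tamo \cite{ST}, which generic Reed--Solomon codes attain \cite{BGM}. Our converse is a reduction to the argument of \cite{ST}.

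\subsection{Contributions}
\begin{enumerate}
\item Polynomial-time decoding near the fundamental limit (Section \ref{sec:ach}).\\
For fixed $\eps$, we construct with high probability one linear MDS code, over a large field, that serves all $\beta$, $v$ and $t\ge K+(2+\eps)\beta(v-1)$. It also tolerates encoding nodes that return arbitrary symbols.
\item The limit for list decoding (Sections \ref{sec:ach} and \ref{sec:con}).\\
For suitable large fields and $N\ge K^2+2\beta(v-1)$, we determine to within one node how many nodes a linear MDS code needs for lists of size $\ell$. For fixed $\ell$, we approach this number in polynomial time.
\end{enumerate}
Section \ref{sec:prob} describes the model and Section \ref{sec:main} states the theorems. Sections \ref{sec:ach} and \ref{sec:con} prove them, and Section \ref{sec:disc} lists what remains open.

\section{Problem Formulation}\label{sec:prob}
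Let $N\ge\max\{K,2\}$, and write $[N]=\{1,\dots,N\}$. A linear code over a finite field $\F$ is a matrix $\G=[g_{nk}]\in\F^{N\times K}$ with rows $\mb g_n$. It is MDS if every $K$ rows are linearly independent. Source $k$ sends $x_{nk}\in\F$ to node $n$, which stores
\[
y_n=\sum_{k\in[K]}g_{nk}x_{nk}.
\]
Let $v_k=|\{x_{1k},\dots,x_{Nk}\}|$. We call source $k$ \emph{honest} if $v_k=1$, and then write $x_k$ for its message. The other sources are \emph{adversarial}.

The decoder reads a set $\cT\subseteq[N]$ of $t\ge K$ nodes and obtains a vector $\mb y\in\F^{\cT}$. We put $r=t-K$. We also allow $e$ of these nodes to be faulty and return arbitrary symbols, and we let $\cT'\subseteq\cT$ be the set of the other nodes. The \emph{weight} of the attack is
\[
w=e+\sum_{k\in[K]}(v_k-1).
\]
The $(N,K,\beta,v)$ system of \cite{AM} has $e=0$, at most $\beta<K$ adversarial sources, and $v_k\le v$. Its attacks have weight at most $\beta(v-1)$.

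An \emph{$\ell$-list decoder} maps $(\cT,\mb y)$ to sets $\mathcal L_1,\dots,\mathcal L_K\subseteq\F$ of size at most $\ell$. It is \emph{correct} on an attack if $x_k\in\mathcal L_k$ for every honest source $k$. For $\ell=1$, this is the requirement in \cite{AM}. The adversary has unlimited computing power and may know the code and the honest messages. The decoder knows only the code and $(\cT,\mb y)$.

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$ and $\ell\in\mathbb N$. There is a randomized algorithm that, given $N$ and $K$, runs in time $\mathrm{poly}(N)$ and outputs a field $\F$ of characteristic two, with $\log|\F|\le\mathrm{poly}(N)$, and a linear code $\G^\star$ over $\F$. With probability at least $1-2^{-N}$, the code is MDS, and the deterministic $\ell$-list decoder of Algorithm 1 runs in time $\mathrm{poly}(N)$ and is correct for every set $\cT$ and every attack whose weight satisfies
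\begin{align}\label{eq:main}
t\ \ge\ K+\Big(1+\frac1\ell\Big)\big(w+\lfloor\eps w\rfloor\big).
\end{align}
The polynomials have degree $2^{O(\ell+1/\eps)}$.
\end{theorem}

\begin{theorem}\label{thm:con}
Consider an $(N,K,\beta,v)$ system with $w=\beta(v-1)\ge1$ and $N\ge K^2+2w$, and a linear MDS code over a field with more than $\ell$ elements. If some $\ell$-list decoder is correct for every set of $t$ nodes and every attack, then $t\ge K+w+\lfloor w/\ell\rfloor$.
\end{theorem}

Take $w=\beta(v-1)$. After rescaling $\eps$, Theorem \ref{thm:main} with $\ell=1$ gives unique decoding from $K+(2+\eps)w$ nodes, while $K+2w$ are necessary \cite{AM}. A large constant $\ell$ gives list decoding from $K+(1+\eps)w$ nodes. So a short list saves almost half of the overhead.

If running time is ignored, we may take $\eps<1/w$. The two theorems then place the limit for lists of size $\ell$ between $K+w+\lfloor w/\ell\rfloor$ and $K+w+\lceil w/\ell\rceil$, for $N\ge K^2+2w$ and the fields of Theorem \ref{thm:main}. We do not attain these exact values in polynomial time when $w$ grows with $N$.

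\section{Achievability Proof for Theorem \ref{thm:main}}\label{sec:ach}
We first build the code, then describe the decoder, and then prove that it is correct.

\subsection{Code Construction}
Set
\[
L=\big\lceil(4\ell+5)2^{\ell+5+4/\eps}\big\rceil,\quad D=N^{4L+2},\quad \mu=8(\ell+1)^2N^3,\quad \Delta=DN\mu,\quad m=N\Delta+1 .
\]
Note that $N\mu\le D$.

\textbf{The fields}. Let $p_1,\dots,p_L$ be the first $L$ primes above $D^4$. Let $p_{L+1},\dots,p_{2L}$ be the first $L$ primes above $D^4p_1\cdots p_L$. Define
\[
\mathbb K=\mathrm{GF}(2^{p_1\cdots p_L}),\qquad \E=\mathrm{GF}(2^{p_1\cdots p_{2L}}),\qquad \F=\E(\alpha),
\]
where $\alpha$ has degree $m$ over $\E$. Bertrand's postulate gives $\log|\F|\le N^{O(L^3)}$, and the fields can be constructed in polynomial time \cite{shoup}.

We call the elements of $[2L]$ \emph{colors}. A color $c$ is \emph{low} if $c\le L$ and \emph{high} otherwise. Let $\E_c$ be the subfield of $\E$ with $[\E:\E_c]=p_c$. It contains $\mathrm{GF}(2^{p_{c'}})$ for all $c'\ne c$. Moreover,
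\[
\bigcap_{c\text{ high}}\E_c=\mathbb K,\qquad \bigcap_{c\in[2L]}\E_c=\F_2 .
\]

\textbf{The auxiliary codes}. A random coloring with \emph{cut} $n_0\in[N]$ gives each node $n\le n_0$ a uniform high color and each node $n>n_0$ a uniform low color, independently. Draw $\mu$ independent colorings for each cut, and call them $\chi_1,\dots,\chi_{N\mu}$. For each $i$, draw a matrix $\G_i\in\E^{N\times K}$ with independent entries, where the entries of a row of color $c$ under $\chi_i$ are uniform in $\mathrm{GF}(2^{p_c})$.

\textbf{The code}. Fix distinct $\zeta_1,\dots,\zeta_{N\mu}\in\E$. Let $\G(z)$ be the matrix over $\E[z]$, with entries of degree less than $N\mu$, such that $\G(\zeta_i)=\G_i$ for all $i$. The encoding nodes use
\[
\G^\star=\G(\alpha)\in\F^{N\times K}.
\]

\subsection{Decoding Algorithm}
Fix $\cT$, and suppose for now that $r\ge1$. Let $\cP$ consist of the $r$ smallest elements of $\cT$, and call $n_0=\max\cP$ the \emph{cut of $\cT$}. For an MDS code $\G$, let $\G_\cT$ be its submatrix on the rows $\cT$. Let $\mb H(\G)$ be the unique $r\times t$ matrix with $\mb H(\G)\G_\cT=\mb 0$ whose columns in $\cP$ form the identity.

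The decoder works with the following object, which lets it carry a received word from one code to another.

\begin{definition}
A \emph{template} of width $d$ over a field $\mathbb L$ consists of a matrix $\mb M_n\in\mathbb L^{K\times d}$ and a subspace $\mathcal N_n\subseteq\mathbb L^{K\times d}$ for each $n\in\cT$. Let $\G$ be an $N\times K$ matrix over an extension of $\mathbb L$. Let $\mb C(\G)$ have the rows $\mb g_n\mb M_n$, for $n\in\cT$. Let $\mb Z(\G)$ have the rows $\mb g_n\mb M$, for $n\in\cT$ and $\mb M$ in a fixed basis of $\mathcal N_n$. Over that extension, put
\[
Y(\G)=\{\mb C(\G)\mb a:\ \mb Z(\G)\mb a=\mb 0\}.
\]
\end{definition}
Both $\mb C$ and $\mb Z$ are linear in $\G$. The \emph{sum} of two templates has matrices $[\mb M_n\,|\,\mb M_n']$ and subspaces $\mathcal N_n\times\mathcal N_n'$. Its width is the sum of the widths, and its space is $Y(\G)+Y'(\G)$. We use three subroutines.

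$\textsc{Fit}(\G_i,\mb u,V,\mathbb L)$ takes $\mb u\in\E^\cT$, a subfield $\mathbb L\subseteq\E$, and an $\mathbb L$-subspace $V\subseteq\E$. Write $\G_i=[g_{nk}]$. Enlarge $V$ by the elements $u_n/g_{n1}$, and let the column vector $\mb a$ list an $\mathbb L$-basis of the enlarged space. Return the template over $\mathbb L$ in which
\[
\mathcal N_n=\{\mb M:\ \mb g_n\mb M\mb a=0\}
\]
and $\mb M_n$ is any solution of $\mb g_n\mb M_n\mb a=u_n$. The enlargement ensures that a solution exists. The width is at most $\dim V+N$, and $\mb u\in Y(\G_i)$.

$\textsc{Diff}(\Phi,\G,\mb u)$ takes a template $\Phi$, an MDS code $\G$, and $\mb u\in Y(\G)$. Find $\mb a$ with $\mb Z(\G)\mb a=\mb 0$ and $\mb C(\G)\mb a=\mb u$. Let $\mb E_{nk}$ be the $N\times K$ matrix whose only nonzero entry is a $1$ in position $(n,k)$. For each $n\in\cP$ and $k\in[K]$, find $\mb b_{nk}$ with
\begin{align}\label{eq:tangent}
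\mb Z(\G)\mb b_{nk}+\mb Z(\mb E_{nk})\mb a=\mb 0 .
\end{align}
Let $\mb J_k$ be the $t\times r$ matrix with columns $\mb C(\G)\mb b_{nk}+\mb C(\mb E_{nk})\mb a$, for $n\in\cP$. These columns are the derivatives described in the introduction. Return the $r\times r$ matrices $\mb W_k=\mb H(\G)\mb J_k$, for $k\in[K]$.

$\textsc{Local}(i,\mb u)$ takes $\mb u\in\E^\cT$. Let $\Omega$ be the set of entries of $\mb u$.
\begin{enumerate}
\item Compute $V=\bigcap_{c\text{ high}}\spn_{\E_c}\Omega$ and $\Psi=\textsc{Fit}(\G_i,\mb u,V,\mathbb K)$.
\item Compute the set $\Lambda$ of all eigenvalues in $\E$ of the matrices returned by $\textsc{Diff}(\Psi,\G_i,\mb u)$.
\item Compute $V'=\bigcap_{c\in[2L]}\spn_{\E_c}(\Omega\cup\Lambda)$, and return $\textsc{Fit}(\G_i,\mb u,V',\F_2)$.
\end{enumerate}

For a subspace $W\subseteq\E(z)^\cT$ and $\zeta\in\E$, let $W|_\zeta$ be the space of values at $\zeta$ of the vectors of $W$ that have no pole there.

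\medskip
\noindent\textbf{Algorithm 1: Decoding Algorithm}. The input is $(\cT,\mb y)$.
\begin{enumerate}
\item If $\mb y=\G^\star_\cT\mb x'$ for some $\mb x'\in\F^K$, return the lists $\{x'_k\}$. This always happens when $r=0$.
\item Find a nonzero $\lambda\in\F$ and a vector $\tilde{\mb y}(z)$ over $\E[z]$, with entries of degree less than $m-\Delta$, such that $\tilde{\mb y}(\alpha)=\lambda\mb y$.
\item For each of the $\mu$ indices $i$ whose coloring was drawn with the cut of $\cT$:
\begin{enumerate}
\item Let $\Phi$ be the template of width $0$ over $\F_2$. Write $Y$ for the space $Y(\G(z))$ of the current $\Phi$.
\item While $\tilde{\mb y}\notin Y$, choose $\mb u\in(Y+\spn\tilde{\mb y})|_{\zeta_i}\setminus Y|_{\zeta_i}$, and replace $\Phi$ by its sum with $\textsc{Local}(i,\mb u)$.
\item Compute the matrices $\mb W_k$ of $\textsc{Diff}(\Phi,\G^\star,\mb y)$. Let $\mathcal L_{k,i}$ be the set of $x\in\F$ for which
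\begin{align}\label{eq:list}
\dim\{\boldsymbol\eta\in\F^{1\times r}:\ \boldsymbol\eta\mb W_k=x\boldsymbol\eta,\ \ \boldsymbol\eta\mb H(\G^\star)\mb y=0\}\ \ge\ \frac r{\ell+1}.
\end{align}
\end{enumerate}
\item Return as $\mathcal L_k$ the set of symbols that lie in more than $\ell\mu/(\ell+1)$ of the sets $\mathcal L_{k,i}$.
\end{enumerate}

Line 2 is the polynomial form of Dirichlet's simultaneous approximation. It imposes $t\Delta<m$ homogeneous $\E$-linear conditions on the $m$ coordinates of $\lambda$, so it has a nonzero solution.

\subsection{Correctness Proof}
Each source $k$ partitions $[N]$ into $v_k$ classes according to the symbol it sends. We call these classes the \emph{versions} of source $k$. The \emph{pattern} of an attack consists of $\cT$, $\cT'$ and these $K$ partitions. It does not include the values of the symbols. There are $K+w-e$ versions in total. At most $2w$ of them belong to adversarial sources, because $v_k\le2(v_k-1)$ when $v_k\ge2$.

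For $\cS\subseteq\cT'$, let $\mb A_\cS(\G)$ have one row for each $n\in\cS$ and one column for each version received by some node of $\cS$. In the column of a version of source $k$, row $n$ has the entry $g_{nk}$ if node $n$ receives that version, and $0$ otherwise. Let $U_\cS(\G)$ be the space of vectors indexed by $\cT$ whose restriction to $\cS$ lies in the column space of $\mb A_\cS(\G)$. This space contains the columns of $\G_\cT$, and the received word lies in $U_\cS(\G^\star)$. Finally, let $\boldsymbol\Theta=[\theta_{nk}]$ be an $N\times K$ matrix of indeterminates.

\begin{definition}
A coloring is \emph{good} for a pattern with $r\ge1$ if some $\cS\subseteq\cT'$ has the following properties.
\begin{itemize}
\item[(G1)] $\mb A_\cS(\boldsymbol\Theta)$ has at least $r/(\ell+1)$ more rows than columns.
\item[(G2)] After the rows of any one color are deleted, the columns of the adversarial versions are linearly independent.
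\item[(G3)] After the rows of any one high color are deleted, all columns are linearly independent.
\end{itemize}
\end{definition}
The set $\cS$ appears only in the analysis. It is nonempty by (G1), so every honest source has a column.

\begin{lemma}\label{lem:color}
Fix a pattern with $r\ge1$ that satisfies \eqref{eq:main}. A random coloring with the cut of $\cT$ is good for it with probability at least $1-1/(2\ell+2)$.
\end{lemma}
The proof is in the Appendix. It is the only place where the term $\lfloor\eps w\rfloor$ is needed.

\begin{lemma}\label{lem:random}
With probability at least $1-2^{-N}$, the construction has all of the following properties.
\begin{itemize}
\item[(P1)] For every $i$, every matrix with at most $D$ columns whose entries are $\F_2$-linear forms in $\boldsymbol\Theta$ keeps its rank when $\G_i$ is substituted for $\boldsymbol\Theta$.
\item[(P2)] The same holds when the entries are affine forms over $\mathbb K$ in the $\theta_{nk}$ with $n\le n_0$, where $n_0$ is the cut of $\chi_i$.
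\item[(P3)] For every pattern with $r\ge1$ that satisfies \eqref{eq:main}, more than $\ell\mu/(\ell+1)$ of the colorings with the cut of $\cT$ are good.
\end{itemize}
\end{lemma}
\begin{proof}
For (P1) and (P2), it suffices to treat nonsingular square matrices of order at most $D$. In (P1) there are at most $D2^{D^3}$ of them. By the Schwartz--Zippel lemma \cite{SZ}, each determinant vanishes at $\G_i$ with probability at most $D2^{-D^4}$. Summing over the matrices and the at most $D$ indices $i$ gives $D^32^{D^3-D^4}\le2^{-D}$.

In (P2) there are at most $D|\mathbb K|^{D^3}$ matrices, and each variable is drawn from a field with at least $|\mathbb K|^{D^4}$ elements. So (P2) also fails with probability at most $2^{-D}$.

By Lemma \ref{lem:color} and Hoeffding's inequality, (P3) fails for a given pattern with probability at most $\exp(-2\mu/(2\ell+2)^2)=\exp(-4N^3)$. There are at most $3^NN^{NK}\le\exp(2N^3)$ patterns. The three bounds add up to less than $2^{-N}$.
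\end{proof}

From now on we assume (P1)--(P3). In particular, every $\G_i$ is MDS and has no zero entry. The main part of the correctness proof is the next lemma.

\begin{lemma}\label{lem:main}
For each index $i$, line 3 of Algorithm 1 is well defined, its loop makes at most $t$ iterations, and $|\mathcal L_{k,i}|\le\ell$ for all $k$. If $\chi_i$ is good for the pattern of the attack, then $x_k\in\mathcal L_{k,i}$ for every honest $k$.
\end{lemma}

Its proof uses four auxiliary lemmas. The first collects standard facts about polynomial matrices.

\begin{lemma}\label{lem:poly}
Let $\mb B(z)$ be a polynomial matrix over a field, and let $\zeta$ lie in that field.
\begin{itemize}
\item[(a)] If $\rank\mb B(\zeta)=\rank\mb B(z)$, then $\ker\mb B(\zeta)=(\ker\mb B(z))|_\zeta$.
\item[(b)] If $\mb B(\zeta)$ has independent columns and $\mb B(z)\mb a(z)$ has no pole at $\zeta$, then $\mb a(z)$ has no pole at $\zeta$.
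\item[(c)] Every subspace $W\subseteq\E(z)^\cT$ has $\dim W|_\zeta=\dim W$. A basis of $W|_\zeta$ can be computed in polynomial time from a polynomial basis of $W$.
\item[(d)] Let $\mb B(z)$ be over $\E[z]$, with at most $D$ columns and entries of degree less than $N\mu$. Let $\mb b(z)$ have entries in $\E[z]$ of degree less than $m-\Delta$. Then $\rank\mb B(z)=\rank\mb B(\alpha)$. Also, $\mb B(z)\mb a=\mb b(z)$ is solvable over $\E(z)$ if and only if $\mb B(\alpha)\mb a=\mb b(\alpha)$ is solvable over $\F$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), fix a largest nonsingular submatrix of $\mb B(\zeta)$. The corresponding rows span the row space of $\mb B(z)$. Given a vector of $\ker\mb B(\zeta)$, keep its coordinates outside the chosen columns, and solve for the others over the rational function field. By Cramer's rule, the solution has no pole at $\zeta$ and takes the given value there. The reverse inclusion is clear. Part (b) also follows from Cramer's rule.

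For (c), suppose the values of the basis vectors at $\zeta$ satisfy a nontrivial linear relation. The same combination of the basis vectors is divisible by $z-\zeta$, and we replace one of the vectors involved by the quotient. The largest degree does not increase, and the order at $\zeta$ of a fixed nonzero maximal minor drops by one. Repeat until the values are independent. They then span $W|_\zeta$ by (b).

For (d), every minor of $[\mb B(z)\,|\,\mb b(z)]$ has degree less than $m$. It therefore vanishes at $\alpha$ only if it is the zero polynomial.
\end{proof}

Substitution cannot increase rank. So (P1) and Lemma \ref{lem:poly}(d) give, for every matrix $\mb B$ as in (P1) and every $i$,
\begin{align}\label{eq:ranks}
\rank\mb B(\boldsymbol\Theta)=\rank\mb B(\G(z))=\rank\mb B(\G_i)=\rank\mb B(\G^\star).
\end{align}
In particular, $\G^\star$ is MDS. The next lemma bounds the spaces computed by \textsc{Local}, independently of the size of $\E$.

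\begin{lemma}\label{lem:sub}
Let $I\subseteq[2L]$ be nonempty, let $\mathbb L=\bigcap_{c\in I}\E_c$, and let $\Omega\subseteq\E$ have at most $d$ elements. Then $V=\bigcap_{c\in I}\spn_{\E_c}\Omega$ has dimension at most $d^{|I|}$ over $\mathbb L$.
\end{lemma}
\begin{proof}
We use the following form of the Moore determinant criterion \cite{LN}. For a vector over $\E$ and a subfield of $\E$, the $\E$-span of the Galois conjugates of the vector over that subfield has the same dimension as the span of its entries over that subfield.

Let $\mb a$ list an $\mathbb L$-basis of $V$, and let $\sigma_c$ generate $\mathrm{Gal}(\E/\E_c)$. For $c\in I$, the vectors $\mb a,\sigma_c\mb a,\sigma_c^2\mb a,\dots$ span at most $d$ dimensions. Once one of them lies in the span of its predecessors, that span is invariant under $\sigma_c$. Hence each $\sigma_c^j\mb a$ is an $\E$-linear combination of those with $j<d$. The automorphisms of $\E$ commute, so the same is true with any conjugate of $\mb a$ in place of $\mb a$.

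The $\sigma_c$ with $c\in I$ generate $\mathrm{Gal}(\E/\mathbb L)$. Reducing one exponent at a time shows that all conjugates of $\mb a$ over $\mathbb L$ lie in the span of the $d^{|I|}$ vectors $\big(\prod_{c\in I}\sigma_c^{j_c}\big)\mb a$ with $0\le j_c<d$. These conjugates span $\dim_{\mathbb L}V$ dimensions.
\end{proof}

We now say when a template agrees with the attack.

\begin{definition}
Fix a pattern and $\cS\subseteq\cT'$. A template of width $d$ over $\mathbb L$ is \emph{sound} if there is a matrix $\mb R$ over $\mathbb L$, with $d$ columns and one row for each version received in $\cS$, such that
\[
\mb R_n\in\mb M_n+\mathcal N_n,\qquad n\in\cS.
\]
Here the $k$th row of $\mb R_n$ is the row of $\mb R$ for the version that node $n$ receives from source $k$.
\end{definition}

\begin{lemma}\label{lem:sound}
A sum of sound templates is sound. A sound template has $Y(\G)\subseteq U_\cS(\G)$ for every $\G$. If $\mb u_\cS=\mb A_\cS(\G_i)\boldsymbol\xi$ and all entries of $\boldsymbol\xi$ lie in $V$, then $\textsc{Fit}(\G_i,\mb u,V,\mathbb L)$ is sound.
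\end{lemma}
\begin{proof}
For a sum, use $[\mb R\,|\,\mb R']$. For the second claim, let $\mb Z(\G)\mb a=\mb 0$. Then $\mb g_n\mb M_n\mb a=\mb g_n\mb R_n\mb a$ for $n\in\cS$, which says that
\begin{align}\label{eq:explain}
(\mb C(\G)\mb a)_\cS=\mb A_\cS(\G)\mb R\mb a .
\end{align}
For the last claim, write $\boldsymbol\xi=\mb R\mb a$ in the basis $\mb a$ chosen by \textsc{Fit}. For $n\in\cS$ we have $\mb g_n\mb R_n\mb a=u_n=\mb g_n\mb M_n\mb a$, so $\mb R_n-\mb M_n\in\mathcal N_n$.
\end{proof}

Call a template \emph{regular at $\G$} if $\rank\mb Z(\G+\tau\mb E_{nk})=\rank\mb Z(\G)$ for all $n\in\cP$ and $k\in[K]$, where $\tau$ is an indeterminate.

\begin{lemma}\label{lem:eig}
Let $\G$ be MDS, let $\Phi$ be regular at $\G$, and let $\mb u\in Y(\G)$. Then \eqref{eq:tangent} is solvable, so $\textsc{Diff}(\Phi,\G,\mb u)$ is well defined.

Suppose also that $\Phi$ is sound, and that $\mb A_\cS(\G)$ has independent columns and $s\ge1$ more rows than columns. Let $\boldsymbol\xi$ be the unique solution of $\mb u_\cS=\mb A_\cS(\G)\boldsymbol\xi$, and let $\xi_k$ be its entry for an honest source $k$. Then
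\[
\dim\{\boldsymbol\eta:\ \boldsymbol\eta\mb W_k=\xi_k\boldsymbol\eta,\ \ \boldsymbol\eta\mb H(\G)\mb u=0\}\ \ge\ s .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:poly}(a), the vector $\mb a$ chosen by \textsc{Diff} is the value at $0$ of some $\mb a(\tau)$ with $\mb Z(\G+\tau\mb E_{nk})\mb a(\tau)=\mb 0$. Differentiating at $\tau=0$ shows that $\mb a'(0)$ solves \eqref{eq:tangent}.

Now let $\mb b_{nk}$ be any solution. By \eqref{eq:explain}, $\boldsymbol\xi=\mb R\mb a$. For $n'\in\cS$, entry $n'$ of column $n$ of $\mb J_k$ is the value at $\mb M=\mb M_{n'}$ of
\[
\mb g_{n'}\mb M\mb b_{nk}+\delta_{n'n}(\mb M\mb a)_k ,
\]
where $\delta$ is the Kronecker symbol. By \eqref{eq:tangent}, this expression vanishes on $\mathcal N_{n'}$. We may therefore evaluate it at $\mb M=\mb R_{n'}$ instead. Since $k$ is honest, $(\mb R_{n'}\mb a)_k=\xi_k$, and the entry equals $(\mb A_\cS(\G)\mb R\mb b_{nk})_{n'}+\delta_{n'n}\xi_k$. With $\mb e_n$ denoting a unit vector, we obtain
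\begin{align}\label{eq:col}
(\text{column $n$ of }\mb J_k)-\xi_k\mb e_n\ \in\ U_\cS(\G),\qquad n\in\cP .
\end{align}

The space $U_\cS(\G)$ has codimension $s$ and contains the columns of $\G_\cT$. Its annihilator therefore consists of the vectors $\boldsymbol\eta\mb H(\G)$ with $\boldsymbol\eta$ in a space of dimension $s$. Each such vector annihilates $\mb u$. Applying it to \eqref{eq:col}, and using $\boldsymbol\eta\mb H(\G)\mb e_n=\eta_n$ for $n\in\cP$, gives $\boldsymbol\eta\mb W_k=\xi_k\boldsymbol\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
The first two steps hold for every coloring and every received word.

\textbf{Step 1}. We show that \textsc{Local} is well defined and returns a template of width at most $D/N$. By Lemma \ref{lem:sub}, $\Psi$ has width at most $N^L+N\le D$. The rows $n>n_0$ of $\G_i$ lie over $\mathbb K$. Fix these rows and keep the rows $n\le n_0$ as indeterminates. The matrix $\mb Z$ of $\Psi$ is then covered by (P2), so changing the rows $n\le n_0$ of $\G_i$ cannot increase its rank. Thus $\Psi$ is regular at $\G_i$, and the call to \textsc{Diff} is well defined.

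Since $|\Omega\cup\Lambda|\le t+Kr\le N^2$, Lemma \ref{lem:sub} gives $\dim_{\F_2}V'\le N^{4L}$. The returned template has width at most $N^{4L}+N\le D/N$.

\textbf{Step 2}. We show that the loop ends and that the lists are short. While $\tilde{\mb y}\notin Y$, a vector $\mb u$ as in line 3(b) exists by Lemma \ref{lem:poly}(c). Let $Y'$ be the space of the template $\textsc{Local}(i,\mb u)$, so that $\mb u\in Y'(\G_i)$. By \eqref{eq:ranks} and Lemma \ref{lem:poly}(a), $\mb u\in Y'(\G(z))|_{\zeta_i}$. Since $\mb u\notin Y|_{\zeta_i}$, adding this template strictly increases $Y$. The loop therefore ends within $t$ iterations, and the final $\Phi$ has width at most $D$.

At that point the system $\mb Z(\G(z))\mb a=\mb 0$, $\mb C(\G(z))\mb a=\tilde{\mb y}$ is solvable. Lemma \ref{lem:poly}(d) gives $\lambda\mb y\in Y(\G^\star)$, and hence $\mb y\in Y(\G^\star)$. By \eqref{eq:ranks}, $\Phi$ is regular at $\G^\star$. So line 3(c) is well defined.

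The spaces in \eqref{eq:list} for different $x$ form a direct sum, because they lie in different eigenspaces. Line 1 did not return, so $\mb H(\G^\star)\mb y\ne\mb 0$, and their dimensions add up to at most $r-1$. Hence $|\mathcal L_{k,i}|\le\ell$.

\textbf{Step 3}. From here on, $\chi_i$ is good with the set $\cS$. We show that $\textsc{Local}(i,\mb u)$ is sound for every $\mb u\in U_\cS(\G_i)$. Write $\mb u_\cS=\mb A_\cS(\G_i)\boldsymbol\xi$. By \eqref{eq:ranks}, properties (G2) and (G3) hold for $\mb A_\cS(\G_i)$.

Let $c$ be a high color. The rows whose color is not $c$ have entries in $\E_c$, and they determine $\boldsymbol\xi$ by (G3). Thus all entries of $\boldsymbol\xi$ lie in $\spn_{\E_c}\Omega$. They lie in $V$, so $\Psi$ is sound by Lemma \ref{lem:sound}. By (G1) and Lemma \ref{lem:eig}, the entries of $\boldsymbol\xi$ for the honest sources belong to $\Lambda$.

Now let $c$ be any color. In the equations of the rows whose color is not $c$, move the honest terms to the side of $\mb u$. By (G2), the resulting system determines the adversarial entries of $\boldsymbol\xi$, and its coefficients lie in $\E_c$. So all entries of $\boldsymbol\xi$ lie in $\spn_{\E_c}(\Omega\cup\Lambda)$. They lie in $V'$, and the returned template is sound.

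\textbf{Step 4}. We show that $\Phi$ stays sound. Since $\lambda\mb y\in U_\cS(\G^\star)$, Lemma \ref{lem:poly}(d) gives $\tilde{\mb y}\in U_\cS(\G(z))$. The initial template is sound. If the current one is sound, Lemma \ref{lem:sound} gives
\[
Y+\spn\tilde{\mb y}\ \subseteq\ U_\cS(\G(z)).
\]
The matrix $\mb A_\cS(\G_i)$ has independent columns, so $U_\cS(\G(z))|_{\zeta_i}\subseteq U_\cS(\G_i)$ by Lemma \ref{lem:poly}(b). The chosen $\mb u$ therefore lies in $U_\cS(\G_i)$. By Step 3, the next template is sound.

\textbf{Step 5}. By \eqref{eq:ranks}, $\mb A_\cS(\G^\star)$ has independent columns. So the symbols actually sent form the only solution of $\mb y_\cS=\mb A_\cS(\G^\star)\boldsymbol\xi$. Lemma \ref{lem:eig} and (G1) now show that $x_k$ satisfies \eqref{eq:list} for every honest $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (P1)--(P3) and \eqref{eq:main}. Suppose first that line 1 returns. If $r=0$, then $w=0$, and the output is correct by the MDS property. If $r\ge1$, take a good coloring and its set $\cS$. Giving the value $x_k'$ to every version of source $k$ solves $\mb y_\cS=\mb A_\cS(\G^\star)\boldsymbol\xi$. The solution is unique, so $x_k'=x_k$ for honest $k$.

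Otherwise, Lemma \ref{lem:main} and (P3) show that each honest $x_k$ lies in more than $\ell\mu/(\ell+1)$ of the sets $\mathcal L_{k,i}$, so $x_k\in\mathcal L_k$. These sets have total size at most $\ell\mu$, so $|\mathcal L_k|\le\ell$.

It remains to bound the running time. The subroutines are called at most $O(\mu t)$ times, and all templates have width at most $D$. Spans, intersections and \textsc{Fit} are linear algebra over $\F_2$ in polynomial dimension. A polynomial basis of $Y$ is computed afresh from $\Phi$ by fraction-free elimination, with degrees bounded by those of the minors of $\mb Z(\G(z))$ plus $N\mu$. Lemma \ref{lem:poly}(c) then finds $\mb u$. The only other operation is finding eigenvalues. Roots of a polynomial over $\mathrm{GF}(2^b)$ can be found deterministically in time polynomial in $b$ and the degree \cite{berl}. The total time is $N^{O(L^3)}$, and $L=2^{O(\ell+1/\eps)}$.
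\end{proof}

\section{Converse Proof for Theorem \ref{thm:con}}\label{sec:con}
We show that the adversarial sources can imitate $w$ Hamming errors, and then use the construction of \cite{ST}. It suffices to rule out $t=K+w+\lfloor w/\ell\rfloor-1$.

\textbf{Step 1}. Each column of an MDS matrix has at most $K-1$ zeros, so at most $K(K-1)$ rows contain a zero. Since $N\ge K^2+2w$, we can choose a set $\cT$ of $t$ rows without zeros. Fix $\cT_0\subseteq\cT$ of size $K-1$, a nonzero $\mb a\in\F^K$ with $\mb g_n\mb a=0$ for $n\in\cT_0$, and an index $k$ with $a_k\ne0$.

\textbf{Step 2}. The set $\cT\setminus\cT_0$ has $w+\lfloor w/\ell\rfloor\ge(\ell+1)\lfloor w/\ell\rfloor$ elements. Split it into sets $\cT_1,\dots,\cT_{\ell+1}$, each of size at least $\lfloor w/\ell\rfloor$. Choose distinct $\gamma_1,\dots,\gamma_{\ell+1}\in\F$. Put $y_n=0$ on $\cT_0$ and $y_n=\gamma_i\mb g_n\mb a$ on $\cT_i$. For each $i$, the word $\mb y$ agrees with $\G_\cT(\gamma_i\mb a)$ on $\cT_0\cup\cT_i$, so the two differ in at most $w$ positions.

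\textbf{Step 3}. Fix $i$, and start with the messages $\gamma_i\mb a$. Choose $\beta$ sources other than $k$, and assign each differing position to one of them, with at most $v-1$ positions per source. All coefficients are nonzero, so a source can produce the required $y_n$ at an assigned node by sending it one new symbol. This is a valid attack with received word $\mb y$, in which source $k$ is honest with message $\gamma_ia_k$. The list $\mathcal L_k$ would have to contain all $\ell+1$ of these values, a contradiction. \hfill$\square$

\section{Discussion and Concluding Remarks}\label{sec:disc}
Over large fields, polynomial-time decoding of distributed linear codes costs only an arbitrarily small fixed fraction of the optimal overhead, for unique decoding and for lists of any fixed size. The following questions remain open.

\subsection{Reaching the exact limit}
Our analysis discards groups of nodes that receive almost as many private versions as there are nodes in the group. This loses up to $\lfloor\eps w\rfloor$ equations. We do not know whether exactly $K+2\beta(v-1)$ nodes can be decoded in polynomial time for all $\beta$ and $v$.

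\subsection{Explicit and practical codes}
The exponent $2^{O(\ell+1/\eps)}$ makes the present decoder impractical. It would be useful to have an exponent independent of $\eps$, a deterministic construction, or a similar decoder for the Lagrange codes used in coded sharding.

\subsection{The size of the field}
Long symbols cannot be avoided in general. Let $\beta=1$, $v=2$ and $N\ge t+K-1$, and choose $\cT$ so that the first column of an MDS code has no zero on it. If source $1$ sends $0$ or $1$ to each node, every choice of the other $K-1$ messages gives $2^t$ different received words. Unique decoding then requires $2^t|\F|^{K-1}\le|\F|^t$. At $t=K+2$, a symbol must have at least $(K+2)/3$ bits. The gap between this linear bound and our polynomial one is open.

\appendix[Proof of Lemma \ref{lem:color}]
We work over $\F_2(\boldsymbol\Theta)$. Let $\mathcal V$ be the set of adversarial versions, so $|\mathcal V|\le2w$. Let $\mb B$ have rows indexed by $\cT'$ and columns indexed by $\mathcal V$. Its entry for node $n$ and a version of source $k$ is $\theta_{nk}$ if $n$ receives that version, and $0$ otherwise. Each indeterminate occurs at most once. For $n\in\cT'$, let $\bar{\mb e}_n$ be the unit vector $\mb e_n$ modulo the column space of $\mb B$. The linear relations among the $\bar{\mb e}_n$ are exactly the vectors $\mb B\mb a$.

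\textbf{Step 1}. We construct $\cS$. Start with $\cQ=\varnothing$. At every stage, let $F$ be the span of the $\bar{\mb e}_n$ with $n\in\cQ$, and let $\cR=\{n\in\cT':\bar{\mb e}_n\in F\}$. As long as some monochromatic subset of $\cT'\setminus\cR$ has vectors that are dependent modulo $F$, add a minimal such subset to $\cQ$, breaking ties by a fixed rule.

Call the added sets $\cQ_1,\dots,\cQ_h$. They are disjoint, and each has at least two elements. At the end,
\[
j:=\dim F=\sum_{i=1}^h(|\cQ_i|-1),\qquad |\cQ|\le2j .
\]
Put $\cS=\cT'\setminus\cR$. Let $\cD\subseteq\mathcal V$ be the set of versions that no node of $\cS$ receives.

\textbf{Step 2}. We claim that if $\mb B\mb a$ vanishes on $\cS$, then $\mb a$ is supported on $\cD$. Let $n\in\cS$ receive a version $\nu\in\mathcal V$ of source $k$. Since $\bar{\mb e}_n\notin F$, there is a row vector $\boldsymbol\phi$ supported on $\cS$ with $\boldsymbol\phi\mb B=\mb 0$ and $\phi_n\ne0$. Differentiate $(\mb B\mb a)_\cS=\mb 0$ with respect to $\theta_{nk}$, and multiply by $\boldsymbol\phi$. This gives $\phi_na_\nu=0$, which proves the claim.

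Property (G2) follows. Suppose that $\mb a$ is supported on $\mathcal V\setminus\cD$, and that $\mb B\mb a$ vanishes on the nodes of $\cS$ whose color is not $c$. Then $\mb B\mb a$ gives a relation modulo $F$ among the nodes of $\cS$ of color $c$. The process has stopped, so this relation is trivial. Hence $\mb B\mb a$ vanishes on $\cS$, and $\mb a=\mb 0$.

The claim also shows that the relations among the $\bar{\mb e}_n$ with $n\in\cR$ lie in the span of the columns in $\cD$. These relations form a space of dimension $|\cR|-j$, so
\begin{align}\label{eq:R}
|\cR|\le j+|\cD| .
\end{align}
Let $\Gamma(\cD)$ be the set of nodes of $\cT'$ that receive a version in $\cD$. By minimality of the $\cQ_i$, every node of $\cQ$ occurs in one of these relations. Therefore
\begin{align}\label{eq:Q}
\cQ\subseteq\Gamma(\cD)\subseteq\cR .
\end{align}

\textbf{Step 3}. We show that, over all colorings, a given set $\cQ$ arises with at most $4^{|\cQ|}$ unordered partitions $\{\cQ_1,\dots,\cQ_h\}$. The argument is the familiar one that an acyclic orientation is determined by its outdegrees.

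Mark one node $q_i$ in each $\cQ_i$, and put $\mathcal B_i=\cQ_i\setminus\{q_i\}$. The vectors of the unmarked nodes form a basis of $F$. Let $\mathcal C_i$ be the set of unmarked nodes that occur in the expansion of $\bar{\mb e}_{q_i}$ in this basis. It depends only on $\cQ$, the set of marks, and $q_i$. Minimality of $\cQ_i$ gives
\[
\mathcal B_i\subseteq\mathcal C_i\subseteq\mathcal B_1\cup\dots\cup\mathcal B_i .
\]
Suppose another run has the same $\cQ$ and the same marks, and its block containing $q_i$ is $\mathcal B_i'\cup\{q_i\}$ with $|\mathcal B_i'|=|\mathcal B_i|$. Whatever the order of that run, $\mathcal B_i'\subseteq\mathcal C_i$. Hence $\mathcal B_1'\cup\dots\cup\mathcal B_i'\subseteq\mathcal B_1\cup\dots\cup\mathcal B_i$ for all $i$. The two sides have equal size, so $\mathcal B_i'=\mathcal B_i$ for all $i$. The partition is thus determined by the marks and the sizes of their blocks, and each of these has at most $2^{|\cQ|}$ choices.

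\textbf{Step 4}. We bound $j$. Fix a value $j\ge1$. There are at most $4^w$ choices of $\cD$. By \eqref{eq:R} and \eqref{eq:Q}, there are then at most $2^{j+2w}$ choices of $\cQ$, and Step 3 leaves at most $16^j$ choices of the partition. The blocks of a fixed partition are all monochromatic with probability at most $L^{-j}$. So the process ends with this value of $j$ with probability at most $16^w(32/L)^j$.

For $j>\eps w$, this is at most $(2^{5+4/\eps}/L)^j\le(4\ell+5)^{-j}$. Summing over these $j$, we get $j\le\lfloor\eps w\rfloor$ except with probability at most $1/(4\ell+4)$.

\textbf{Step 5}. Suppose $j\le\lfloor\eps w\rfloor$. By \eqref{eq:R}, the matrix $\mb A_\cS(\boldsymbol\Theta)$ has at least $t-e-j-|\cD|$ rows. It has at most $K+w-e-|\cD|$ columns. By \eqref{eq:main}, the difference is at least
\[
r-w-j\ \ge\ \frac r{\ell+1}.
\]
This proves (G1). Being an integer, the difference is at least $s=\lceil r/(\ell+1)\rceil$.

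Within $\cT$, only the $r$ nodes of $\cP$ have high colors. The probability that some $s+1$ of them share a color is at most
\[
2^rL^{-s}\le(2^{\ell+1}/L)^s\le\frac1{4\ell+4}.
\]
If this does not happen, deleting the rows of one high color leaves at least as many rows as columns. The adversarial columns remain independent by (G2). The entries of the honest columns are distinct indeterminates that occur nowhere else, so they can be given values that make all columns independent. This proves (G3). The two failure probabilities add up to at most $1/(2\ell+2)$. \hfill$\square$

\end{document}
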